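# Validating Prediction Intervals for Individual Treatment Effects under the Cross-World Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ordinary prediction interval can be checked by counting how often it covers held-out responses. An interval for an individual treatment effect (ITE) cannot, because the effect is never observed. In the Gaussian model, fixing the cross-world correlation $\rho=\operatorname{cor}(Y(0),Y(1)\mid X)$ identifies the coverage. We ask how accurately it can then be estimated when the mean and variance functions are arbitrary. Exactly matched pairs do not suffice unless $\rho=0$. With $n$ blocks, each containing $k\ge2$ treated and $k$ control units that share a covariate value, the minimax error is $n^{-\theta_k(\rho)/\pi}$ up to logarithmic factors. The angle $\theta_k(\rho)$ is explicit, changes form at $\rho=0$ and $\rho=1-k^{-2}$, and never exceeds $\arccos\rho$. For positive $\rho$, no choice of a common block size gives the parametric rate. Unequal blocks do: a design averaging fewer than three units per arm has error $O(n^{-1/2})$ for every $|\rho|<1$, even if only the copula is Gaussian.

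## 1 Introduction

A prediction interval $C(X)$ for the ITE $Y(1)-Y(0)$ describes the range of effects that a new individual may experience. Intervals that allow any dependence between the potential outcomes are wide. Bodik, Huang and Yu (2025) shorten them by specifying the conditional correlation $\rho$ of the potential outcomes. Their $CW(\rho)$ intervals combine the widths of two single-arm intervals through
$$D_\rho(x,y)=\sqrt{x^2+y^2-2\rho xy}.$$

A correct $\rho$ does not by itself give correct coverage, which also depends on the fitted means and widths. In regression, such doubts are settled on a test set, with error $O(n^{-1/2})$ and no assumption on the regression function. Bodik et al. evaluate coverage on synthetic and semi-synthetic data, where both potential outcomes are available. Yet in their Gaussian model, coverage is identified once $\rho$ is given.

This raises the question studied here: **if we accept $\rho$ but do not trust the fitted regressions, how well can a real experiment measure the coverage of an ITE interval?**

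We allow the experimenter to replicate covariate values.

**Definition 1 (Validation block).** A block of size $k$ consists of a draw $X\sim P_X$ and $2k$ units sampled independently from the population given $X$. Of these, $k$ receive treatment and $k$ receive control. We observe $X$ and the outcomes $Y_{t,1},\dots,Y_{t,k}$ in each arm $t\in\{0,1\}$.

For example, $X$ may describe a school, a clinic or an inbred strain, within which individuals are randomized.

**Our contributions** are as follows.

- For every fixed block size and every $\rho$, we determine the minimax error of estimating coverage, up to logarithmic factors. At $\rho=1/2$, it is slower than $n^{-1/3}$ however large the blocks are.
- We attain these rates from a minimum-distance fit that does not depend on $\rho$.
- We show that unequal blocks restore the parametric rate, with arbitrary conditional marginals. Equal blocks cannot do so for $\rho>0$, even if their size grows with the budget.

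**Outline.** Section 2 formulates the problem and reviews earlier work. Section 3 defines the estimators, Section 4 states their guarantees, and Section 5 tabulates the exponents. The proofs are in the Appendix.

## 2 Validation under the Cross-World Assumption

### 2.1 Notation and preliminaries

Fix an atomless covariate law $P_X$ on $\mathbb R^d$. Our estimators do not use it, and our lower bounds hold even if it is known. We consider two models.

- In the **Gaussian model** $\mathcal P_\rho$, the pair $(Y(0),Y(1))$ given $X=x$ is Gaussian with correlation $\rho$. Its means $\mu_t(x)$ and standard deviations $\sigma_t(x)>0$ are arbitrary measurable functions.
- In the **Gaussian copula model** $\mathcal Q_\rho\supset\mathcal P_\rho$, we have $Y(t)=F_{t,X}^{-1}(U_t)$ for arbitrary conditional distribution functions $F_{t,x}$. The pair $(U_0,U_1)$ is independent of $X$ and follows the Gaussian copula with parameter $\rho$.

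The interval to be validated is $C(x)=[a(x),b(x)]$, with measurable real-valued $a<b$. We also allow the half-line $(-\infty,b(x)]$. The interval may come from any method, trained on separate data that we treat as fixed. Its coverage is
$$\Gamma(P)=P\big(Y(1)-Y(0)\in C(X)\big).$$
For $C\equiv(-\infty,0]$, this is the fraction of individuals who do not benefit from treatment.

For $n$ independent blocks of size $k$, define the minimax error
$$R_{n,k}(\rho)=\inf_{\hat\Gamma}\ \sup_{P\in\mathcal P_\rho}\mathbb E_P\,|\hat\Gamma-\Gamma(P)|.$$
We write $\tau=\mu_1-\mu_0$, and $\Phi,\varphi$ for the standard normal distribution function and density.

### 2.2 Connection with existing literature

Lei and Candès (2021) construct conformal ITE intervals without restricting the cross-world dependence, and Zhang and Richardson (2025) study sharp bounds in that setting. Tao, Zhou and Yang (2026) show that ignorability and overlap alone force distribution-free ITE intervals to have infinite expected length. Their positive result assumes conditionally independent potential outcomes, residuals independent of $X$, and uniformly consistent regressions. These papers construct or bound intervals. We know of no earlier minimax analysis of estimating coverage under a given $\rho$.

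The role of repeated covariate values in distribution-free inference is developed by Barber (2020) and Lee and Barber (2021). Lemma A.4 uses the standard device from that literature of hiding randomness in a rough regression function.

Our first estimator adds noise made from replicate contrasts and then extrapolates, as in SIMEX (Cook and Stefanski, 1994; Devanarayan and Stefanski, 2002). The closest statistical result is due to Faridani (2024), who obtains polynomial rates for removing part of a Gaussian noise of known variance. Here each block has two unknown variances. Moreover, the target contains the product $\sigma_0\sigma_1$, which appears in the variance of no linear combination of the observations.

The closest analytic result is due to Brown and Grabovsky (2024). They find the exponent $\frac2\pi\arcsin(1/x_0)$ for extrapolating a completely monotone function from $[0,1]$ to $x_0>1$. Our exponent for $\rho\ge1-k^{-2}$ has the same geometric origin. The regime $0<\rho<1-k^{-2}$ comes from having two variances. The general route from stability estimates to minimax rates follows Donoho and Liu (1991), and Polyanskiy, Suresh and Wu (2017) use the three-lines theorem for this purpose.

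Our second estimator combines the coupling of order statistics (Baker, 2008), the Bernstein–Durrmeyer kernel (Derriennic, 1981) and multilevel telescoping (Giles, 2008).

### 2.3 Checking the two arms is not enough

**Example 1.** Take $\rho=0.8$, known zero means, $\sigma_0=0.1$ and $\sigma_1=1$. Let $u_1=\Phi^{-1}(0.9)$ and $l_0=0.8u_1$. The bounds $Y(1)\le u_1$ and $Y(0)\ge-l_0$ each have conditional coverage at least $0.9$. The upper $CW(\rho)$ bound is $D_\rho(l_0,u_1)=0.6u_1$, and its coverage is $\Phi(0.6u_1/\sqrt{0.85})\approx0.80$.

The cause is that $D_\rho$ is not monotone in its arguments when $\rho>0$. The example meets the stated hypotheses of Theorem 2 of Bodik et al., so that theorem needs a further condition. We do not use it.

## 3 Constructing Estimators of Coverage

### 3.1 Equal blocks: a minimum-distance estimator

Consider $\mathcal P_\rho$ with $\rho<1$, and blocks of size $k\ge2$. Let $G=G_b$ be the law of $(b(X)-\tau(X),\sigma_0(X),\sigma_1(X))$ on $\mathbb R\times(0,\infty)^2$. Then
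$$P\big(Y(1)-Y(0)\le b(X)\big)=\Psi_\rho(G):=\int\Phi\Big(\frac{\delta}{D_\rho(\sigma_0,\sigma_1)}\Big)\,dG(\delta,\sigma_0,\sigma_1).$$
Defining $G_a$ in the same way gives $\Gamma=\Psi_\rho(G_b)-\Psi_\rho(G_a)$. For a half-line, the second term is omitted.

In each block, with arm means $\bar Y_t$, compute
$$V=b(X)-(\bar Y_1-\bar Y_0),\qquad E_t=(Y_{t,1}-Y_{t,2})/\sqrt{2k}.$$
Given $X$, these three variables are independent and Gaussian. For $w_0,w_1\ge1$, the event $\{V+\sqrt{w_0-1}\,E_0+\sqrt{w_1-1}\,E_1\ge0\}$ therefore has probability
$$H_G(w_0,w_1)=\int\Phi\Big(\frac{\delta}{\sqrt{(w_0\sigma_0^2+w_1\sigma_1^2)/k}}\Big)\,dG. \tag{1}$$
Let $\hat H(w_0,w_1)$ be its frequency among the $n$ blocks. Write $\|\cdot\|$ for the supremum norm over the rational points of $[1,\infty)^2$.

**Definition 2 (Minimum-distance estimator).** Choose a probability measure $\hat G_b$ with
$$\|\hat H-H_{\hat G_b}\|\le\inf_{G'}\|\hat H-H_{G'}\|+n^{-1/2}.$$
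Define $\hat G_a$ likewise, and set $\hat\Gamma_{\rm MD}(\rho)=\Psi_\rho(\hat G_b)-\Psi_\rho(\hat G_a)$.

The fit does not involve $\rho$, so one fit serves a whole sensitivity analysis.

### 3.2 Unequal blocks: an order-statistic estimator

Let $Y_{t,(i:j)}$ be the $i$th smallest of the first $j$ outcomes in arm $t$ of a block. Define
$$B_{j,i}(u)=\binom{j-1}{i-1}u^{i-1}(1-u)^{j-i},\qquad \mathcal Lf=\big(u(1-u)f'\big)',\qquad A_{j,i}=-\frac{\mathcal LB_{j,i}}{j(j-1)}.$$
Let $\Delta_1=\mathbf 1\{Y_{1,1}-Y_{0,1}\in C(X)\}$. In a block of size at least $j\ge2$, let
$$\begin{aligned}\Delta_j={}&\sum_{i,l\le j}\mathbb E[A_{j,i}(U_0)B_{j,l}(U_1)]\ \mathbf 1\{Y_{1,(l:j)}-Y_{0,(i:j)}\in C(X)\}\\&+\sum_{i\le j-1,\ l\le j}\mathbb E[B_{j-1,i}(U_0)A_{j,l}(U_1)]\ \mathbf 1\{Y_{1,(l:j)}-Y_{0,(i:j-1)}\in C(X)\}.\end{aligned}$$
The expectations are taken under the Gaussian copula, so they are known weights.

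**Definition 3 (Unequal-block design and estimator).** For $i=1,\dots,n$, give block $i$ the size $k_i=\lfloor(n/i)^{2/3}\rfloor$. Let $\bar\Delta_j$ be the average of $\Delta_j$ over the blocks of size at least $j$, and set
$$\hat\Gamma_{\rm OS}(\rho)=\sum_{j=1}^{k_1}\bar\Delta_j.$$

Exactly $\lfloor nj^{-3/2}\rfloor$ blocks have size at least $j$. The design thus uses at most $2\zeta(3/2)n<5.23\,n$ units.

## 4 Theoretical guarantees

For $k\ge2$, define
$$\theta_k(\rho)=\begin{cases}\pi/2, & -1\le\rho\le0,\\[2pt] \arccos\dfrac{k\rho}{\sqrt{k^2-1}}, & 0\le\rho\le1-k^{-2},\\[8pt] \arcsin\big(k(1-\rho)\big), & 1-k^{-2}\le\rho\le1.\end{cases}$$

**Theorem 1 (Equal blocks).** Let $k\ge2$ and $-1\le\rho<1$. There are constants $c,K>0$, depending only on $k$ and $\rho$, such that for all large $n$,
$$c\,n^{-\theta_k(\rho)/\pi}(\log n)^{-4k-5}\ \le\ R_{n,k}(\rho)\ \le\ K\,n^{-\theta_k(\rho)/\pi}\log n.$$
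The estimator $\hat\Gamma_{\rm MD}(\rho)$ attains the upper bound.

For $0<\rho<1$, the angle $\theta_k(\rho)$ is smaller than $\arccos\rho$ and converges to it as $k\to\infty$. This limit is the angle for which $D_\rho$ is the law of cosines. The limiting exponent $\arccos(\rho)/\pi$ is also the probability that the two potential outcomes fall on opposite sides of their conditional means.

If we knew that $\sigma_0=\sigma_1$, then $\Psi_\rho(G)=H_G(k(1-\rho),k(1-\rho))$ would be estimable at rate $n^{-1/2}$ for all $\rho\le1-1/k$. In that range, the slow rate is due entirely to the unknown variance ratio.

The upper bound rests on a deterministic estimate.

**Lemma 1 (Stability).** Let $k\ge2$, $-1\le\rho<1$ and $0<\varepsilon\le1$. If $\|H_G-H_{G'}\|\le\varepsilon$, then
$$|\Psi_\rho(G)-\Psi_\rho(G')|\le K\,\varepsilon^{2\theta_k(\rho)/\pi}\log(e/\varepsilon).$$

To see where the angle comes from, note that the data determine $H_G$ on $[1,\infty)^2$. For positive $\rho$, the target requires its values on the complex disc $|w-k|\le k\rho$. The accuracy of analytic continuation is constant along hyperbolas with foci $\pm1$, so the rate is set by the outermost hyperbola that touches the disc. For $\rho<1-k^{-2}$, it touches at two conjugate points. These merge on the real axis at $\rho=1-k^{-2}$.

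The next result covers the remaining cases.

**Proposition 1 (Boundary cases).**

1. There is an absolute constant $c_0>0$ with $R_{n,k}(\rho)\ge c_0n^{-1/2}$ for all $n,k,\rho$.
2. $R_{n,k}(1)=1/2$ for all $n,k$.
3. If $\rho\ne0$, then $\inf_nR_{n,1}(\rho)>0$.

An ordinary randomized trial can be simulated from matched pairs by discarding one unit of each pair, so part 3 applies to it too. At $\rho=0$, pairs suffice, since $\Delta_1$ is then unbiased.

### 4.1 When block sizes may differ: recovering the parametric rate

**Theorem 2 (Unequal blocks).** There is an absolute constant $K_0$ such that, under the design of Definition 3, for all $n$ and all $|\rho|<1$,
$$\sup_{P\in\mathcal Q_\rho}\Big(\mathbb E_P\big[\hat\Gamma_{\rm OS}(\rho)-\Gamma(P)\big]^2\Big)^{1/2}\le\frac{K_0}{(1-\rho^2)\sqrt n}.$$

The conditional marginals may be skewed, heavy-tailed or discrete, and may vary arbitrarily with $x$. We can now compare designs with the same number of units.

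**Corollary 1 (Equal blocks are suboptimal).** Let $0<\rho<1$. With at most $N$ units, unequal blocks achieve error $O(N^{-1/2})$, whereas
$$\sqrt N\min_{1\le k\le N/2}R_{\lfloor N/(2k)\rfloor,k}(\rho)\longrightarrow\infty\qquad\text{as }N\to\infty.$$

Some large blocks are necessary. A design with $n$ blocks of size at most $k$ is no more informative than $n$ blocks of size $k$, so the lower bound of Theorem 1 applies to it.

## 5 Numerical illustration

The table gives the exponent $\gamma$ in the error $n^{-\gamma}$, ignoring logarithms. The entries come from the formulas above and are not simulation results.

| Design | $\rho=0$ | $0.25$ | $0.5$ | $0.75$ | $0.9$ |
|---|---|---|---|---|---|
| Pairs | 0.5 | 0 | 0 | 0 | 0 |
| Equal blocks, $k=2$ | 0.5 | 0.407 | 0.304 | 0.167 | 0.064 |
| Equal blocks, $k=3$ | 0.5 | 0.415 | 0.322 | 0.207 | 0.097 |
| Limit of the exponent as $k\to\infty$ | 0.5 | 0.420 | 0.333 | 0.230 | 0.144 |
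| Unequal blocks | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 |

Bodik et al. report an average correlation of about $0.74$ in their cross-over datasets. At $\rho=0.75$, halving the error asymptotically takes 64 times as many blocks of size two, and about 20 times as many blocks of a large fixed size. The unequal design takes four times as many.

## 6 Conclusion and Future Research

A known cross-world correlation identifies the coverage of an ITE interval, but the accuracy of validation depends strongly on the design. With equal blocks, the large correlations that give the shortest intervals also give the slowest validation. A small share of large blocks restores the parametric rate.

The results take $\rho$ as known and constant, and require exact replication of covariates. The lower bound uses rough mean and variance functions, with variances not bounded away from zero, and smaller classes may allow faster rates. The exact logarithmic factor in Theorem 1 and the best dependence on $\rho$ in Theorem 2 remain open. We have also not studied the computation of $\hat\Gamma_{\rm MD}$, which is an infinite-dimensional linear program.

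## Appendix: Proofs

Section A.1 identifies the angle, and Section A.2 proves the upper bound. Sections A.3 and A.4 prove the lower bounds. Section A.5 treats unequal blocks. In A.1–A.4, we write $\theta=\theta_k(\rho)$, and $c,K$ denote positive constants that depend only on $k,\rho$ and may change between occurrences.

### A.1 The angle

For $w\in\mathbb C$, let
$$\eta(w)=\arcsin\frac{|w+1|-|w-1|}{2}.$$
The function $\sin\eta$ is 1-Lipschitz, has the sign of $\operatorname{Re}w$, and equals 1 on $[1,\infty)$. Since $|\cosh(x+iy)\pm1|=\cosh x\pm\cos y$,
$$\eta(\cosh s)=\pi/2-|\operatorname{Im}s|\qquad\text{for }|\operatorname{Im}s|\le\pi. \tag{2}$$

**Lemma A.1.** Let $k\ge2$ and $0<\rho<1$. The minimum of $\eta$ on $\mathbb D=\{w:|w-k|\le k\rho\}$ is $\theta$, and it is attained at a boundary point $w^*$.

*Proof.* The disc lies in the right half-plane, so $\eta>0$ on it. For $0<\vartheta<\pi/2$, the level set $\{\eta=\vartheta\}$ consists of the points $w=\sin\vartheta\cosh x+i\cos\vartheta\sinh x$, $x\in\mathbb R$. With $u=\cosh x$,
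$$|w-k|^2=u^2-2ku\sin\vartheta+k^2-\cos^2\vartheta.$$
The minimum over $u\ge1$ occurs at $u=\max(1,k\sin\vartheta)$. The distance from $k$ to the level set is therefore
$$d(\vartheta)=\begin{cases}k-\sin\vartheta,&\sin\vartheta\le1/k,\\ \sqrt{k^2-1}\,\cos\vartheta,&\sin\vartheta\ge1/k.\end{cases}$$
This function is strictly decreasing, and $d(\theta)=k\rho$. ∎

### A.2 Proof of Lemma 1 and the upper bound in Theorem 1

**Lemma A.2 (Continuation).** Formula (1) defines a holomorphic function, bounded by 3, on $\{\operatorname{Re}w_0>0,\operatorname{Re}w_1>0\}$. If $H=H_G-H_{G'}$ satisfies $\|H\|\le\varepsilon\le1$, then on this domain
$$|H(w_0,w_1)|\le6\,\varepsilon^{\frac2\pi\min\{\eta(w_0),\eta(w_1)\}}.$$

*Proof.* With the principal square root, the argument $\zeta$ of $\Phi$ in (1) satisfies $\operatorname{Re}\zeta^2\ge0$. Hence $|e^{-u^2/2}|\le1$ on the segment from $0$ to $\zeta$. The part of $\int_0^\zeta e^{-u^2/2}du$ with $|u|\le1$ has modulus at most 1. Any remaining part equals $[-e^{-u^2/2}/u]-\int u^{-2}e^{-u^2/2}du$ and has modulus at most 3. Thus $|\Phi(\zeta)|\le\frac12+4/\sqrt{2\pi}<3$. Integration against $G$ preserves the bound and holomorphy.

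Write $w_t=\cosh(x_t+iy_t)$ with $y=\max_t|y_t|<\pi/2$. The case $y=0$ follows by continuity from $\|H\|\le\varepsilon$. Otherwise,
$$\zeta\mapsto H\big(\cosh(x_0+\zeta y_0/y),\ \cosh(x_1+\zeta y_1/y)\big)$$
is holomorphic and bounded by 6 on $|\operatorname{Im}\zeta|<\pi/2$, and bounded by $\varepsilon$ on the real line. The three-lines theorem bounds it by $6\varepsilon^{1-2y/\pi}$ at $\zeta=iy$. Now use (2). ∎

**Lemma A.3 (Representation).** Put $p=k\rho$, let $\beta\sim\mathrm{Beta}(\frac12,\frac12)$, and write $\partial_t=\partial/\partial w_t$. For $0<\rho\le1$,
$$\begin{aligned}\Psi_{-\rho}(G)=\mathbb E\Big[H_G\big(k+p,k+\tfrac p\beta\big)&-p\int_0^1\partial_0H_G\big(k+pu,k+\tfrac p{\beta u}\big)\,du\\&-p\int_0^{1/\beta}\partial_1H_G\big(k+\tfrac p{\beta u},k+pu\big)\,du\Big].\end{aligned}\tag{3}$$
For $0<\rho<1$, let $\bar H_G(r)=\frac1{2\pi}\int_0^{2\pi}H_G(k+pre^{i\phi},k+pre^{-i\phi})\,d\phi$. Then
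$$\frac{\Psi_\rho(G)+\Psi_{-\rho}(G)}2=H_G(k,k)+\int_0^1\frac{\bar H_G'(r)}{\sqrt{1-r^2}}\,dr. \tag{4}$$

*Proof.* Cauchy's estimate gives $|\partial_tH_G|\le3/\operatorname{Re}w_t$ for every $G$. Also, $\mathbb E\log(1+1/\beta)<\infty$. By Fubini's theorem, it suffices to treat a point mass $G$.

Put $v_t=\sigma_t^2/k$, $v_*=k(v_0+v_1)$ and $F(v)=\Phi(\delta/\sqrt v)$. Then
$$H_G(w_0,w_1)=F(w_0v_0+w_1v_1),\qquad\Psi_{\pm\rho}(G)=F(v_*\mp2p\sqrt{v_0v_1}).$$

**Step 1: identity (3).** For $x,y>0$, the classical integral $\pi^{-1/2}\int_0^\infty z^{-1/2}e^{-z-xy/z}dz=e^{-2\sqrt{xy}}$ is an expectation under the $\mathrm{Gamma}(\frac12)$ law. That is the law of $\beta$ times an independent standard exponential variable. Hence
$$e^{-2\sqrt{xy}}=\mathbb E\int_0^\infty xe^{-xu-y/(\beta u)}\,du.$$
On $[1,\infty)$, integrate by parts and substitute $u\mapsto1/(\beta u)$. This gives
$$e^{-2\sqrt{xy}}=\mathbb E\Big[e^{-x-y/\beta}+\int_0^1xe^{-xu-y/(\beta u)}du+\int_0^{1/\beta}ye^{-x/(\beta u)-yu}du\Big]. \tag{5}$$
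Recall that, for $v>0$,
$$\Phi(\delta/\sqrt v)=\frac12+\frac1\pi\int_0^\infty\frac{\sin\xi\delta}{\xi}\,e^{-\xi^2v/2}\,d\xi. \tag{6}$$
In (5), set $x=p\xi^2v_0/2$ and $y=p\xi^2v_1/2$. Multiply by $e^{-\xi^2v_*/2}\sin(\xi\delta)/(\pi\xi)$, integrate over $\xi>0$, and add $\frac12$. The terms in (5) are nonnegative and sum to at most 1, so the integrals may be interchanged. By (6), the result is (3).

**Step 2: identity (4).** The Taylor series of $F$ at $v_*$ has radius at least $v_*$. Both $2p\sqrt{v_0v_1}$ and $p|v_0e^{i\phi}+v_1e^{-i\phi}|$ are at most $\rho v_*$. Averaging the series over $\phi$ gives
$$\bar H_G(r)=\sum_{j\ge0}\frac{F^{(2j)}(v_*)}{(2j)!}\binom{2j}{j}\big(pr\sqrt{v_0v_1}\big)^{2j}.$$
For $j\ge1$, Wallis' formula gives $\int_0^12jr^{2j-1}(1-r^2)^{-1/2}dr=4^j/\binom{2j}j$. The right side of (4) is therefore
$$\sum_{j\ge0}\frac{F^{(2j)}(v_*)}{(2j)!}\big(2p\sqrt{v_0v_1}\big)^{2j},$$
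which is the Taylor expansion of the left side. ∎

*Proof of Lemma 1.* Let $H=H_G-H_{G'}$ and $L=\log(e/\varepsilon)\ge1$, so that $\varepsilon^{-1/L}\le e$.

**Case $\rho\le0$.** For $\rho=0$, use $\Psi_0(G)=H_G(k,k)$. For $\rho<0$, take real $w_0,w_1\ge2$. On the disc $|w-w_t|\le w_t/(4L)$, the derivative of $\operatorname{arccosh}$ has modulus $|w^2-1|^{-1/2}\le4/w_t$. Hence $\eta\ge\pi/2-1/L$ there. Lemma A.2 and Cauchy's estimate give
$$|\partial_tH(w_0,w_1)|\le K\varepsilon L/w_t.$$
Identity (3), applied with $|\rho|$, now bounds $|\Psi_\rho(G)-\Psi_\rho(G')|$ by
$$\varepsilon+K\varepsilon L\{1+\mathbb E\log(1+1/\beta)\}\le K\varepsilon L.$$

**Case $0<\rho<1$.** Here $0<\theta<\pi/2$. By Lemma A.1 and the Lipschitz property of $\sin\eta$, points within distance $c/L$ of $\mathbb D$ lie in the right half-plane and have $\eta\ge\theta-K/L$. Lemma A.2 and Cauchy's estimate give $|\partial_tH|\le KL\varepsilon^{2\theta/\pi}$ on $\mathbb D^2$. Apply (4), and use the first case for $\Psi_{-\rho}$. ∎

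*Proof of the upper bound.* The events defining $\hat H$ are half-spaces for $(V,E_0,E_1)\in\mathbb R^3$. Over a class of bounded VC dimension, the expected uniform deviation of the empirical measure is $O(n^{-1/2})$, uniformly in the sampling law (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Thus $\mathbb E\|\hat H-H_{G_b}\|\le Kn^{-1/2}$.

The Gaussian law of $(V,E_0,E_1)$ is continuous in total variation as a function of $(\delta,\sigma_0,\sigma_1)$. Finitely supported measures with rational atoms and weights therefore give a countable dense family of functions $H_G$, from which $\hat G_b$ can be selected measurably.

By the triangle inequality,
$$\|H_{\hat G_b}-H_{G_b}\|\le\varepsilon:=\min\{1,\ 2\|\hat H-H_{G_b}\|+n^{-1/2}\}.$$
We have $\varepsilon\ge n^{-1/2}$ and $2\theta/\pi\le1$. Lemma 1 and Jensen's inequality yield
$$\mathbb E|\Psi_\rho(\hat G_b)-\Psi_\rho(G_b)|\le Kn^{-\theta/\pi}\log n.$$
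The same holds at the endpoint $a$. ∎

### A.3 Reduction to mixtures and proof of Proposition 1

Let $\Pi$ be a law for $(\mu_0,\sigma_0,\mu_1,\sigma_1)$. Given a draw from $\Pi$, let $(Y'(0),Y'(1))$ be Gaussian with these parameters and correlation $\rho$. Put $\psi(\Pi)=P(Y'(1)\le Y'(0))$. Let $Q_\Pi$ be the law of the $2k$ outcomes of a block whose units share one draw from $\Pi$.

**Lemma A.4.** For any $\Pi_+,\Pi_-$,
$$R_{n,k}(\rho)\ge\tfrac12\,|\psi(\Pi_+)-\psi(\Pi_-)|\,\big\{1-\mathrm{TV}(Q_{\Pi_+}^n,Q_{\Pi_-}^n)\big\}.$$

*Proof.* Partition $\mathbb R^d$ into $N$ cells of equal $P_X$-probability. For $\Pi\in\{\Pi_+,\Pi_-\}$, draw the parameters independently from $\Pi$ in each cell. For $r>0$, set
$$Y(0)=rY'(0),\qquad Y(1)=b(X)+rY'(1).$$
This defines a prior on $\mathcal P_\rho$. The ITE is covered exactly when
$$\{a(X)-b(X)\}/r\le Y'(1)-Y'(0)\le0.$$
Given the cell parameters, the probability of the right inequality is an average of $N$ independent $[0,1]$-valued variables with mean $\psi(\Pi)$. Averaged over the prior, the probability that the left inequality fails does not depend on $N$ and tends to zero as $r\to0$. Hence $\mathbb E|\Gamma-\psi(\Pi)|\le N^{-1/2}+o_r(1)$.

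The $n$ covariates fall in distinct cells with probability at least $1-n^2/N$. After undoing the known shift and scaling, the prior-averaged law of the data is thus within $n^2/N$ of $(P_X\otimes Q_\Pi)^n$ in total variation.

For any statistic $T$, two laws $P_\pm$ and two numbers $\psi_\pm$, integration against $\min(dP_+,dP_-)$ gives
$$\mathbb E_+|T-\psi_+|+\mathbb E_-|T-\psi_-|\ge|\psi_+-\psi_-|\{1-\mathrm{TV}(P_+,P_-)\}.$$
Apply this to the two prior-averaged laws, and let $N\to\infty$ and $r\to0$. ∎

*Proof of Proposition 1.* We apply Lemma A.4 three times.

1. Take $\sigma_0=\sigma_1=1$. Let $\Pi_\pm$ put mass $\frac12\pm\frac1{8\sqrt n}$ on $(\mu_0,\mu_1)=(2,0)$ and the rest on $(0,2)$. Since $D_\rho(1,1)\le2$, the gap in $\psi$ is at least $(2\Phi(1)-1)/(4\sqrt n)$. By Pinsker's inequality, the total variation distance is at most $1/2$ even if the block parameters are revealed.

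2. Take $\sigma_0=\sigma_1=1$, $\mu_0=0$ and $\mu_1=\pm\epsilon$. For $\rho=1$ the gap is 1, while the total variation distance tends to zero with $\epsilon$. The constant estimator $1/2$ gives the reverse inequality.

3. By part 2, we may assume $\rho<1$. Under $\Pi_+$, let $(\mu_0,\mu_1)=(1,0)$ and $\sigma_t^2=1$. Under $\Pi_-$, let $(\mu_0,\mu_1)\sim N((1,0),I_2/2)$ and $\sigma_t^2=1/2$. For $k=1$, the observed laws coincide. The values of $\psi$ are $\Phi((2-2\rho)^{-1/2})$ and $\Phi((2-\rho)^{-1/2})$, which differ when $\rho\ne0$. ∎

### A.4 Proof of the lower bound in Theorem 1

For $\rho\le0$, use Proposition 1. Let $0<\rho<1$, and let $L$ be large. We parametrize each arm by $(\mu,z)$, where $\sigma^2=2kz$.

**Step 1: a signed measure for the variance.** The map $\cosh$ sends the strip $|\operatorname{Im}s|<\pi$ onto $\mathbb C\setminus(-\infty,-1]$ and identifies only $s$ with $-s$. Since $\cos(Ls)$ is even,
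$$h(w)=\frac{\cos(Ls)}{(1+w)^k},\qquad w=\cosh s,$$
is holomorphic on that slit plane. It satisfies $h(\bar w)=\overline{h(w)}$ and, by (2),
$$\sinh\big(L(\tfrac\pi2-\eta(w))\big)\le|1+w|^k|h(w)|\le e^{L(\pi/2-\eta(w))}. \tag{7}$$
If $\operatorname{Re}w\ge-1/L$, then $\sin\eta(w)\ge-1/L$, and so $|h(w)|\le Ke^{\pi L/2}|1+w|^{-2}$. By Cauchy's theorem, the real function
$$m(z)=\frac1{2\pi i}\int_{\operatorname{Re}w=x}e^{wz}h(w)\,dw$$
does not depend on $x\ge-1/L$. Letting $x\to\infty$ shows that $m(z)=0$ for $z<0$. Taking $x=-1/L$, and then using Fourier inversion, gives
$$|m(z)|\le Ke^{\pi L/2}e^{-z/L},\qquad\int_0^\infty e^{-wz}m(z)\,dz=h(w)\quad(\operatorname{Re}w\ge0). \tag{8}$$

**Step 2: two mixing laws.** Fix a nonzero smooth real function $\chi$ with compact support in $(0,1)$. Let $g$ be the complex Schwartz function with
$$\hat g(\xi):=\int e^{i\xi\mu}g(\mu)\,d\mu=\chi(L(\xi-1)).$$
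Its $L^1$ norm does not depend on $L$. The complex measure $\lambda(d\mu,dz)=g(\mu)m(z)\,d\mu\,dz$ has total mass zero, because $\hat g(0)=0$. By (8), we can choose $M=KLe^{\pi L/2}$ with $\|\lambda\|_1\le M/2$.

Let $\nu_c$ be the law under which $\mu=0$ and $\sigma^{-2}$ is chi-squared with one degree of freedom. Put
$$\nu=\frac{|\lambda|}M+\Big(1-\frac{\|\lambda\|_1}M\Big)\nu_c,\qquad\Pi_\pm=\nu\otimes\nu\pm M^{-2}\operatorname{Im}(\bar\lambda\otimes\lambda),$$
where the first factor is the control arm. Since $\nu\ge|\lambda|/M$, both $\Pi_\pm$ are probability measures.

**Step 3: the observed laws are close.** Let $p_\nu$ and $q$ be the integrals of the $N(\mu\mathbf 1,2kzI_k)$ density against $\nu$ and $\lambda$. Then $Q_{\Pi_\pm}$ has density $p_\nu\otimes p_\nu\pm M^{-2}\operatorname{Im}(\bar q\otimes q)$. Mixing over $\nu_c$ gives the $k$-variate Cauchy law, so
$$p_\nu(y)\ge c(1+|y|^2)^{-(k+1)/2}\ge c(1+|y|^2)^{-k}.$$
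By (8), the Fourier transform of $q$ is
$$\hat q(\omega)=\hat g(\omega_1+\dots+\omega_k)\,h(k|\omega|^2).$$
On its support, $k|\omega|^2\ge(\sum_j\omega_j)^2\ge1$.

Within distance $L^{-2}$ of $[1,\infty)$, we have $\sin\eta\ge1-L^{-2}$, and hence $\pi/2-\eta\le K/L$. By (7) and Cauchy's estimate,
$$|h^{(j)}(w)|\le KL^{2j}(1+w)^{-k}\qquad(w\ge1,\ j\le k).$$
By the chain rule, every partial derivative of $\hat q$ of order at most $k$ is bounded by $KL^{2k}(1+|\omega|)^{-k}$, which is square integrable on $\mathbb R^k$. Plancherel's theorem gives
$$\int\frac{|q|^2}{p_\nu}\le K\int(1+|y|^2)^k|q(y)|^2dy\le KL^{4k}.$$
The chi-squared divergence of each $Q_{\Pi_\pm}$ from $p_\nu\otimes p_\nu$ is therefore at most
$$d_L:=M^{-4}\Big(\int|q|^2/p_\nu\Big)^2\le KL^{8k}e^{-2\pi L}. \tag{9}$$

**Step 4: the targets are separated.** We have $D_\rho(\sigma_0,\sigma_1)^2/2=k(z_0+z_1-2\rho\sqrt{z_0z_1})$. For $\xi>0$, since $\hat g(-\xi)=0$,
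$$\iint\sin\big(\xi(\mu_0-\mu_1)\big)\,\overline{g(\mu_0)}\,g(\mu_1)\,d\mu_0\,d\mu_1=\tfrac i2|\hat g(\xi)|^2.$$
Apply (6) with $\delta=\mu_0-\mu_1$. Integrate first over the means, for fixed $z_0,z_1$, and then over $z_0,z_1$. This gives
$$\psi(\Pi_+)-\psi(\Pi_-)=\frac1{\pi M^2}\int_1^{1+1/L}|\hat g(\xi)|^2J(k\xi^2)\,\frac{d\xi}\xi, \tag{10}$$
where
$$J(\kappa)=\iint e^{-\kappa(z_0+z_1-2\rho\sqrt{z_0z_1})}m(z_0)m(z_1)\,dz_0\,dz_1.$$

Let $m_r=\int z^re^{-\kappa z}m(z)\,dz\in\mathbb R$, and expand $e^{2\kappa\rho\sqrt{z_0z_1}}$ in its power series. Termwise integration is valid because the kernel in $J$ is at most 1 and $m$ is integrable. All resulting terms are nonnegative. Dropping the odd ones and using $\binom{2l}l\le4^l$,
$$J(\kappa)=\sum_{j\ge0}\frac{(2\kappa\rho)^j}{j!}m_{j/2}^2\ \ge\ \sum_{l\ge0}\frac{(\kappa\rho)^{2l}}{(l!)^2}m_l^2=\frac1{2\pi}\int_0^{2\pi}|h(\kappa+\kappa\rho e^{i\phi})|^2d\phi.$$
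The last equality is Parseval's identity, since $h^{(l)}(\kappa)=(-1)^lm_l$.

Write $w^*=k+k\rho e^{i\phi^*}$ for the point in Lemma A.1. Suppose $\kappa=k\xi^2$ with $1\le\xi\le1+1/L$, and $|\phi-\phi^*|\le1/L$. Then $\kappa+\kappa\rho e^{i\phi}$ is within $K/L$ of $w^*$. Since $\theta<\pi/2$, we have $\eta\le\theta+K/L$ at that point, and (7) gives $|h|\ge ce^{L(\pi/2-\theta)}$ there. Hence $J(k\xi^2)\ge cL^{-1}e^{L(\pi-2\theta)}$. As $\int|\hat g|^2=c/L$, equation (10) yields
$$\psi(\Pi_+)-\psi(\Pi_-)\ge cL^{-4}e^{-2\theta L}. \tag{11}$$

**Step 5: choice of $L$.** Take $e^{2\pi L}=n(\log n)^{8k+1}$. Then $L\le\log n$ for large $n$, and $nd_L\to0$ by (9). Consequently,
$$\mathrm{TV}(Q_{\Pi_+}^n,Q_{\Pi_-}^n)\le\{(1+d_L)^n-1\}^{1/2}\to0.$$
Lemma A.4 and (11) give
$$R_{n,k}(\rho)\ge c(\log n)^{-4}\{n(\log n)^{8k+1}\}^{-\theta/\pi}\ge c\,n^{-\theta/\pi}(\log n)^{-4k-5}.\qquad∎$$

### A.5 Proofs of Theorem 2 and Corollary 1

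In this section, $K$ denotes an absolute constant. Let $f(u,v)$ be the Gaussian copula density, and put $\bar u=\min(u,1-u)$.

**Step 1: the means telescope.** Define the Bernstein–Durrmeyer kernel
$$M_j(u,u')=j\sum_{i=1}^jB_{j,i}(u)B_{j,i}(u').$$
It is nonnegative and integrates to 1 in each variable. Let $P_r$ be the orthonormal Legendre polynomials on $[0,1]$, so that $\mathcal LP_r=-r(r+1)P_r$. Derriennic (1981) gives the expansion
$$M_j(u,u')=\sum_{r=0}^{j-1}\ell_{j,r}P_r(u)P_r(u'),\qquad\ell_{j,r}=\frac{j!\,(j-1)!}{(j+r)!\,(j-1-r)!}.$$
With $\ell_{j-1,j-1}=0$, we have $\ell_{j-1,r}/\ell_{j,r}=1-\frac{r(r+1)}{j(j-1)}$ for $r\le j-1$. Therefore
$$(M_j-M_{j-1})(u,u')=-\frac{\mathcal L_uM_j(u,u')}{j(j-1)}=\sum_iA_{j,i}(u)\,jB_{j,i}(u'). \tag{12}$$
Let $f_j(u,v)=\mathbb E[M_j(U_0,u)M_j(U_1,v)]$, so that $f_1\equiv1$. The map $f\mapsto f_j$ is an $L^1$ contraction. It converges to the identity on polynomials, because $\ell_{j,r}\to1$. Hence $f_j\to f$ in $L^1$.

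Put $S_x=\{(u,v):F_{1,x}^{-1}(v)-F_{0,x}^{-1}(u)\in C(x)\}$, so that $\Gamma=\mathbb E\int_{S_X}f$. Given $X=x$, the two arms of a block are independent. Also, $Y_{t,(i:j)}$ is distributed as $F_{t,x}^{-1}$ applied to a variable with density $jB_{j,i}$. By (12), for $j\ge2$,
$$\begin{aligned}\mathbb E[\Delta_j\mid X=x]&=\int_{S_x}\mathbb E\big[(M_j-M_{j-1})(U_0,u)\,M_j(U_1,v)+M_{j-1}(U_0,u)\,(M_j-M_{j-1})(U_1,v)\big]\,du\,dv\\&=\int_{S_x}(f_j-f_{j-1}).\end{aligned}$$
Since $\mathbb E[\Delta_1\mid X=x]=\int_{S_x}f_1$, we conclude that $\Gamma=\sum_{j\ge1}\mathbb E\Delta_j$.

**Step 2: derivatives of the copula.** Let $z=\Phi^{-1}(u)$. Given $U_0=u$, the variable $\Phi^{-1}(U_1)$ is $N(\rho z,1-\rho^2)$. Differentiating this density gives $\int|\partial_z^rf|\,dv\le2/(1-\rho^2)$ for $r=0,1,2$. Moreover, $z'=1/\varphi(z)$ and $z''=z/\varphi(z)^2$, while Mills' inequality gives $\bar u\le K\varphi(z)/(1+|z|)$. Thus
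$$\int_0^1|\partial_u^rf(u,v)|\,dv\le\frac{K}{(1-\rho^2)\,\bar u^{\,r}},\qquad r=0,1,2. \tag{13}$$

**Step 3: the increments are small.** For $j\ge2$, choose a smooth $[0,1]$-valued cutoff $\chi$ that vanishes for $\bar u\le1/(8j)$, equals 1 for $\bar u\ge1/(4j)$, and satisfies $|\chi^{(r)}|\le K\bar u^{-r}$ for $r\le2$. Split $f=(1-\chi)f+\chi f$ in
$$W_j:=\sum_{i,l}\Big|\iint\mathcal LB_{j,i}(u)\,B_{j,l}(v)\,f(u,v)\,du\,dv\Big|.$$

We have $\sum_lB_{j,l}=1$ and $B_{j,i}'=(j-1)(B_{j-1,i-1}-B_{j-1,i})$, with out-of-range terms equal to zero. Hence
$$\sum_i|\mathcal LB_{j,i}(u)|\le2j+4j^2\bar u.$$
This is at most $3j$ on the support of $1-\chi$, which has length at most $1/(2j)$. Since $U_0$ is uniform, $(1-\chi)f$ contributes at most $3/2$ to $W_j$.

For $\chi f$, integrate by parts twice in $u$. There are no boundary terms. By (13), the contribution is at most
$$\iint|\mathcal L_u(\chi f)|\,du\,dv\le\frac K{1-\rho^2}\int_{\bar u\ge1/(8j)}\frac{du}{\bar u}\le\frac{K\log(2j)}{1-\rho^2}.$$

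The absolute weights in the first sum defining $\Delta_j$ total $W_j/(j(j-1))$. The second sum is bounded in the same way, using the symmetry of $f$ and $\sum_iB_{j-1,i}=1$. Therefore, for every possible dataset and every $j\ge1$,
$$|\Delta_j|\le\frac{K\log(2j)}{(1-\rho^2)\,j^2}. \tag{14}$$

**Step 4: bias and variance.** Recall that $k_1=\lfloor n^{2/3}\rfloor$. By Step 1 and (14), the absolute bias of $\hat\Gamma_{\rm OS}$ is at most
$$\frac{K\log(2k_1)}{(1-\rho^2)k_1}\le\frac K{(1-\rho^2)\sqrt n}.$$
For $j\le k_1$, the average $\bar\Delta_j$ uses $\lfloor nj^{-3/2}\rfloor\ge nj^{-3/2}/2$ independent blocks. Minkowski's inequality gives
$$\operatorname{sd}(\hat\Gamma_{\rm OS})\le\sum_{j\le k_1}\operatorname{sd}(\bar\Delta_j)\le\frac K{(1-\rho^2)\sqrt n}\sum_{j\ge1}\frac{\log(2j)}{j^{5/4}}.$$
The series converges, which proves Theorem 2. ∎

*Proof of Corollary 1.* For unequal blocks, apply Theorem 2 with $n=\lfloor N/5.23\rfloor$. For equal blocks, fix $k_0$. If $k>k_0$, part 1 of Proposition 1 gives $\sqrt N\,R_{\lfloor N/(2k)\rfloor,k}(\rho)\ge c_0\sqrt{2k_0}$. For each $k\le k_0$, the same quantity tends to infinity: by part 3 of Proposition 1 if $k=1$, and by Theorem 1 with $\theta_k(\rho)<\pi/2$ otherwise. Since $k_0$ is arbitrary, the minimum over $k$ diverges. ∎
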